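# The strongly reachable subspace and the sampling zeros of multivariable systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a square, strictly proper, invertible linear system with $m$ inputs whose strongly reachable subspace has dimension $n_f$. Fast sampling with a zero-order hold gives it $n_f-m$ new zeros. We prove that, for fixed $m$ and $n_f\to\infty$, the number of these zeros that lie outside the unit circle for all sufficiently small sampling periods is $(\frac12+o(1))n_f$. The error term, which we do not compute, is uniform over all such systems of all state dimensions. This extends the instability theorem of Åström, Hagander and Sternby to multivariable systems with no assumption of decouplability or on the structure at infinity. We also obtain the limits of the new zeros from the Markov parameters, and we determine which sets of infinite zero orders allow a minimum phase sampled model.

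## 1. Introduction

Sampling can destroy the stable invertibility of a plant. Åström, Hagander and Sternby [1] showed that a scalar plant of relative degree $q$, driven through a zero-order hold, acquires $q-1$ *sampling zeros*. As the period shrinks, these tend to the roots of an Euler–Frobenius polynomial [2], of which $\lfloor(q-1)/2\rfloor$ lie outside the unit circle. This is a basic obstacle to digital designs that invert the plant; see [3].

For multivariable plants, Hayakawa, Hosoe and Ito [4] found that the limits are again Euler–Frobenius roots when the orders of the zeros at infinity differ by at most one. Weller [5] proved the same for plants that can be decoupled by static state feedback. Ishitobi [6] gave a stability condition for orders one and two. We know of no general result outside these classes, and the scalar picture does fail there. The plant

$$G(s)=\begin{bmatrix}(s+1)^{-1}&(s+1)^{-2}\\ (s+1)^{-2}&\frac34(s+1)^{-3}\end{bmatrix}\tag{1}$$

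has an infinite zero of order three, yet its sampling zeros tend to $\pm\mathrm i$ from inside the unit circle. So where do the sampling zeros of a general plant go? Does a high relative degree still force unstable ones?

The multivariable relative degree is the dimension $n_f$ of the strongly reachable subspace of Hautus and Silverman [7]. Qais, Bhawal and Pal [8] describe this subspace through the Markov parameters and read its dimension from the transfer matrix. Starting from their description, we answer both questions for square, strictly proper, invertible plants.

Theorem 3.1 gives the limits in closed form. It also identifies zeros that approach $1$ like a fractional power of the period, which cannot happen in the classes above. The main result is Theorem 4.1: for a fixed number of inputs and large $n_f$, asymptotically half of the sampling zeros are unstable. This holds although, as the number of inputs varies, the limits are subject to no restriction beyond symmetry (Theorem 5.2). Finally, Theorem 5.3 shows that a set of infinite zero orders is compatible with minimum phase fast sampling if and only if it contains $1$ or equals $\{2\}$.

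## 2. Notation and Preliminaries

### 2.1. Notation

The *order* of a nonzero power series is the least exponent that occurs in it. The corresponding term is its *leading term*. For a multi-index $J$ we write $Y^J=\prod_\alpha Y_\alpha^{J_\alpha}$. Zeros are always counted with multiplicity. We put $\Omega=\mathbb C\setminus2\pi\mathrm i\mathbb Z$ and $\mathbb D=\{\xi\in\mathbb C:|\xi|<2\pi\}$.

### 2.2. The strongly reachable subspace and the sampled model

A *plant* is a real system $\dot x=Ax+Bu$, $y=Cx$ with $n$ states, $m$ inputs and $m$ outputs, such that $G(s)=C(sI-A)^{-1}B$ has $\det G\not\equiv0$. Its strongly reachable subspace consists of the states that can be reached instantaneously from the origin without impulses in the output. Its dimension is denoted by $n_f$.

**Proposition 2.1** ([7], [8, Lemma 4.5]). *The zero polynomial $\chi(s)=\det(sI-A)\det G(s)$ of a plant has degree $n-n_f$.*

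Put $M_j=CA^jB$ and $g(t)=\sum_{j\ge0}M_jt^j=t^{-1}G(1/t)$. The Smith form of $g$ over $\mathbb R[[t]]$ is $\operatorname{diag}(t^{q_i-1})$, where $1\le q_1\le\dots\le q_m$ are the *orders at infinity*. By Proposition 2.1, $n_f=\sum q_i$, and $\det g$ has order

$$N:=n_f-m.$$

Let $h>0$ be the sampling period and $\Gamma_h=\int_0^he^{sA}ds$. The zeros of the sampled model are the roots of

$$\chi_h(z)=\det\begin{bmatrix}zI-e^{hA}&-\Gamma_hB\\ C&0\end{bmatrix}.$$

This polynomial has degree $n-m$ unless $C\Gamma_hB$ is singular. In that case we place the missing zeros at $z=\infty$. The sampled model is *minimum phase* if all $n-m$ zeros lie in the open unit disc.

### 2.3. Euler–Frobenius polynomials

We use the bilinear variable

$$v=\frac{z+1}{2(z-1)}=\tfrac12\coth\tfrac\xi2,\qquad z=e^\xi.$$

The exterior of the unit circle corresponds to $\operatorname{Re}v>0$. The points $z=1$ and $z=\infty$ correspond to $v=\infty$ and $v=\frac12$. With $\beta(a)=\frac a2\coth\frac a2$, define polynomials $p_j$ by

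$$\sum_{j\ge0}p_j(v)a^j=\frac1{\beta(a)-va}=\frac{(z-1)(e^a-1)}{a(z-e^a)}.\tag{2}$$

Then $q!\,(z-1)^{q-1}p_{q-1}(v)$ is the limiting polynomial of [1] for relative degree $q$. From (2), $p_j$ is monic of degree $j$, has the parity of $j$, and satisfies

$$p_j=v^j-\tfrac{j-1}{12}v^{j-2}+\cdots\ \ (j\ge1),\qquad p_j(\tfrac12)=\tfrac1{(j+1)!},\qquad p_{2j}(0)\ne0.\tag{3}$$

The last property holds because no odd Taylor coefficient of $\tanh$ vanishes.

The addition formula for $\coth$ gives $v(\xi-a)-v(\xi)=a(v^2-\frac14)/(\beta(a)-va)$. Comparing this with the partial fraction expansion of $\coth$, we get

$$E_j:=\sum_{\ell\in\mathbb Z}(\xi+2\pi\mathrm i\ell)^{-j}=(v^2-\tfrac14)\,p_{j-2}(v),\qquad j\ge2.\tag{4}$$

We regard $E_j$ both as a function of $\xi$ and as a polynomial in $v$. The function $E_j^*=E_j-\xi^{-j}$ is holomorphic in $\mathbb D$. Note that $dE_j^*/d\xi=-jE_{j+1}^*$ and $dv/d\xi=\frac14-v^2$.

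## 3. Characterization of the sampling zeros

For a series $r(t)$, let $r^\sharp$ be the result of replacing each $t^j$ by $h^jp_j(v)$. By (2), $g^\sharp=C(\beta(hA)-hvA)^{-1}B$. Since $\beta$ is even, there is a function $R(\eta,t)$, analytic at the origin, such that

$$\det g^\sharp=R(h^2,hv)=\sum_{k\ge0}h^k\Delta_k(v),\qquad R(0,t)=\det g(t).\tag{5}$$

If $M_j^{(i)}$ denotes column $i$ of $M_j$, then

$$\Delta_k=\sum_{j_1+\dots+j_m=k}\det\big[M_{j_1}^{(1)}\ \cdots\ M_{j_m}^{(m)}\big]\,p_{j_1}\cdots p_{j_m}.\tag{6}$$

The coefficient of $v^k$ in $\Delta_k$ is that of $t^k$ in $\det g$. Hence the least $\kappa$ with $\Delta_\kappa\ne0$ satisfies $\kappa\le N$. We call $\Delta:=\Delta_\kappa$ the *limiting polynomial*. It is even or odd, and it depends only on $M_0,\dots,M_N$.

**Theorem 3.1.** *As $h\downarrow0$, the $n-m$ zeros of the sampled model of a plant form three groups.*

1. *There are $n-n_f$ zeros $z=1+hs_i+o(h)$, where the $s_i$ are the roots of $\chi$.*
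2. *There are $\deg\Delta$ zeros whose $v$-coordinates converge to the roots of $\Delta$.*
3. *Each of the remaining $N-\deg\Delta$ zeros satisfies $z-1\sim ch^\lambda$ for some $c\ne0$ and some rational $\lambda\in(0,1)$. For small $h$, at least a quarter of them lie outside the unit circle. This group is empty if and only if $\kappa=N$.*

The $N$ zeros of the last two groups are the *sampling zeros*. We call those of the third group *intermediate*.

*Proof.* **1.** By (2), $zI-e^{hA}=\frac{z-1}h\Gamma_h(\beta(hA)-hvA)$. Therefore

$$\chi_h(z)=\det\Gamma_h\Big(\frac{z-1}h\Big)^{n-m}\Pi(h^2,hv),\qquad \Pi(h^2,t):=\det\begin{bmatrix}\beta(hA)-tA&-B\\ C&0\end{bmatrix}.$$

Under $t=hv$, the zeros correspond to the $n-m$ roots of $\Pi(h^2,\cdot)$ on the Riemann sphere. Now $\Pi(0,t)=t^{n-m}\chi(1/t)$. So $n-n_f$ roots satisfy $1/t\to s_i$, and $N$ roots tend to $0$. Since $z=(2t+h)/(2t-h)$, Statement 1 follows.

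**2.** We have $\Pi=R\det(\beta(hA)-tA)$. By the theorems of Weierstrass and Puiseux,

$$R=U(\eta,t)\prod_{i=1}^N\big(t-t_i(\eta)\big),\qquad U(0,0)\ne0.$$

Each $t_i$ is identically zero or is asymptotic to $c_i\eta^{a/b}$, with $c_i\ne0$ and coprime positive integers $a,b$ depending on $i$. Thus $v_i=t_i(h^2)/h$ tends to infinity if $a/b<\frac12$, and converges otherwise. Compare $R(h^2,hv)=Uh^N\prod(v-v_i)$ with (5) for fixed $v$. This shows that $\Delta$ is a constant multiple of $\prod(v-\lim v_i)$, taken over the convergent $v_i$.

**3.** If $a/b<\frac12$, then $z-1\sim h^{1-2a/b}/c_i$ and $b\ge3$. Give $\eta$ weight $1$ and $t$ weight $a/b$, and let $R_{a/b}$ be the part of $R$ of least weight. The $c_i$ that belong to this exponent are the nonzero roots of $R_{a/b}(1,t)$. The exponents of $t$ in that polynomial are congruent modulo $b$, so these roots form regular $b$-gons centred at $0$. At least $\lceil b/2\rceil-1\ge b/4$ vertices of each lie in the open right half-plane. Finally, $\deg\Delta\le\kappa\le N$, and $\deg\Delta_N=N$. ∎

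We call the polynomials $R_{a/b}(1,t)$ with $0<a/b<\frac12$ and at least two terms the *edge polynomials* of the plant. They correspond to edges of the Newton polygon of $R$.

**Example 3.2.** For the plant (1), we have $p_2=v^2-\frac1{12}$, $p_3=v^3-\frac v6$, and

$$R(h^2,hv)=-\tfrac14h^2(v^2+\tfrac14)+h^3v(v^2+\tfrac5{48})+O(h^4).$$

The sampling zeros are $v=\pm\frac{\mathrm i}2-\frac7{24}h+O(h^2)$. They lie inside the unit circle and tend to $z=\mp\mathrm i$.

## 4. The number of unstable sampling zeros

**Theorem 4.1.** *For every $m\ge1$ and $\varepsilon>0$ there is a constant $c(m,\varepsilon)$ with the following property. For every plant with $m$ inputs there is $h_0>0$ such that, for $0<h<h_0$, each of the regions $1<|z|<\infty$ and $|z|<1$ contains at least*

$$(\tfrac12-\varepsilon)\,n_f-c(m,\varepsilon)$$

*of the $n_f-m$ sampling zeros.*

In particular, once $n_f$ exceeds a threshold that depends only on $m$, fast sampling always produces a finite unstable zero.

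The difficulty is cancellation. The $p_j$ satisfy many polynomial identities, so many of the sums (6) may vanish, and the number of terms in the first surviving sum is not bounded in terms of $m$. We first show that the $E_j$ with large indices behave like independent variables. We then use this to control the cancellation. The proof of the theorem follows in Section 4.3.

Throughout this section, objects depend on a suppressed index that runs through a sequence, along which a parameter $K$ tends to infinity. Limits and $o(\cdot)$ refer to this sequence. We pass to subsequences freely.

### 4.1. Polynomials in the $E_j$ with large indices

Let $r\ge0$ be fixed. Let $k_1,\dots,k_r$ be distinct integers with $k_\alpha/K\to\theta_\alpha\in(0,\infty)$. A sequence of complex polynomials $P(\xi,v,Y_1,\dots,Y_r)$ is *admissible* if its degree in $\xi$ and $Y$ is bounded and its degree in $v$ is $o(K)$. We write $P[E]=P(\xi,v(\xi),E_{k_1},\dots,E_{k_r})$, and define $P[E^*]$ likewise.

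We use two facts from potential theory.

- A sequence of subharmonic functions on a domain that is locally uniformly bounded above either tends to $-\infty$ locally uniformly, or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function [9, Theorem 4.1.9].
- A subharmonic function on $\Omega$ that is bounded above is constant [10, Section 3.6].

**Lemma 4.2.** *Let $P$ be admissible, with largest coefficient of modulus $1$. Let $(F,\Lambda)$ be $(P[E],\mathbb Z)$ or $(P[E^*],\mathbb Z\setminus\{0\})$. Along a subsequence, $K^{-1}\log|F|$ converges almost everywhere to*

$$u=\max_\mu u_\mu,\qquad u_\mu(\xi)=c_\mu-\sum_{\ell}\mu(\ell)\log|\xi+2\pi\mathrm i\ell|.$$

*Here $\mu$ runs over a nonempty set of finitely supported nonnegative measures on $\Lambda$, and $c_\mu\in\mathbb R$. On each compact subset of $\mathbb C\setminus2\pi\mathrm i\Lambda$, finitely many $\mu$ suffice.*

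*Proof.* **Rates.** Call a sequence of holomorphic functions $a$ on $\Omega$ *tame* if $|a|\le e^{o(K)}$ on every compact set. Tame sequences form a ring. It contains the coefficients of $P$ as a polynomial in $Y$, and the powers of $\xi+2\pi\mathrm i\ell$ with integer exponents $o(K)$.

By the two facts above, a tame sequence has a subsequence along which one of two things happens. Either $K^{-1}\log|a|\to-\infty$ locally uniformly, and we call $a$ *negligible*. Or $K^{-1}\log|a|$ converges almost everywhere to a finite constant $\le0$. In both cases we call the limit the *rate* of $a$. By a diagonal argument, all of the countably many tame sequences below may be assumed to have rates.

Some coefficient $\sum_j\xi^ja_j(v(\xi))$ of $P$ is not negligible. Otherwise, translating $\xi$ by multiples of $2\pi\mathrm i$ and inverting a Vandermonde matrix would show that every $a_j(v(\xi))$ is negligible. The circle $|v|=1$ is the image of a compact subset of $\Omega$, so Cauchy's estimates would contradict the normalization of $P$.

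On compact subsets of $\Omega$, the functions $E_{k_\alpha}$ and $E^*_{k_\alpha}$ are at most $e^{O(K)}$. We may therefore discard the negligible coefficients.

**Grouping.** Expand $F$, using (4), into terms

$$a_{\alpha_1\dots\alpha_d}\prod_{i=1}^d(\xi+2\pi\mathrm i\ell_i)^{-k_{\alpha_i}},\qquad \ell_i\in\Lambda.$$

Here $d$ is bounded, and the coefficients are tame and symmetric in their indices. Attach to this term the measure $\mu$ obtained by placing mass $\theta_{\alpha_i}$ at $\ell_i$ for each $i$. Only finitely many terms have a given $\mu$. Their sum is

$$b_\mu\prod_\ell(\xi+2\pi\mathrm i\ell)^{-\lfloor\mu(\ell)K\rfloor},$$

with $b_\mu$ tame. Let $c_\mu$ be the rate of $b_\mu$.

**Some $c_\mu$ is finite.** Choose a non-negligible coefficient $a_{\alpha^0_1\dots\alpha^0_d}$ with $d$ maximal. Let $\mathcal T_i=\{\alpha:\theta_\alpha=\theta_{\alpha_i^0}\}$. Choose pairwise disjoint sets $\Lambda_i$ of positive integers with $|\Lambda_i|=|\mathcal T_i|$.

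For $(\ell_i)\in\prod\Lambda_i$, consider the measure $\mu$ with mass $\theta_{\alpha_i^0}$ at $\ell_i$. It has $d$ distinct atoms, so it arises only from terms of degree $d$. With $k'_\alpha=k_\alpha-\lfloor\theta_\alpha K\rfloor=o(K)$, we get

$$b_\mu=d!\sum_{(\alpha_i)\in\prod\mathcal T_i}a_{\alpha_1\dots\alpha_d}\prod_i(\xi+2\pi\mathrm i\ell_i)^{-k'_{\alpha_i}}.$$

Up to the factor $d!$, the matrix of this square linear system is the tensor product of the matrices $\big[(\xi+2\pi\mathrm i\ell)^{-k'_\alpha}\big]_{\ell\in\Lambda_i,\alpha\in\mathcal T_i}$.

At $\xi=\pi\mathrm i$, the determinant of each factor is $(\pi\mathrm i)^{o(K)}\det[(2\ell+1)^{-k'_\alpha}]$. The last determinant is a generalized Vandermonde determinant with distinct positive nodes and distinct exponents. It is thus a nonzero rational number, and its denominator is $e^{o(K)}$. So the determinant of the system is not negligible and has a finite rate. Its product with $a_{\alpha^0_1\dots\alpha^0_d}$ also has a finite rate. By Cramer's rule, one of these $b_\mu$ is not negligible.

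**Conclusion.** Keep the $\mu$ with $c_\mu$ finite. Their functions $u_\mu$ are distinct and harmonic on $\Omega$, so their values are pairwise distinct at almost every $\xi$.

At a fixed $\xi$, the terms with some $|\ell_i|>L$ have total modulus at most $\exp\big(K(c(\xi)-\theta\log L+o(1))\big)$ for large $L$, where $\theta=\min\theta_\alpha$. For large $L$, this is exponentially smaller than any given group with finite $c_\mu$. Among the finitely many groups supported in $[-L,L]$, exactly one dominates at almost every $\xi$. This proves the convergence.

The same estimate shows that $u_\mu\to-\infty$, locally uniformly off $2\pi\mathrm i\Lambda$, as the support of $\mu$ ceases to lie in any fixed bounded set. This proves the last assertion. ∎

**Lemma 4.3.** *Let $P$ be admissible and nonzero. Then the following statements hold.*

1. *Eventually $P[E]\not\equiv0$. The same holds if $P(v,Y)$ is nonzero of bounded degree and the distinct indices $k_\alpha$ tend to infinity at arbitrary speeds.*
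2. *$P[E^*]$ has $o(K)$ zeros on the segment $[-\pi\mathrm i,\pi\mathrm i]$, including any zero at $0$.*
3. *If $P$ does not involve $\xi$, the polynomial $P[E]$ in $v$ vanishes to order $o(K)$ at $v=\frac12$.*

Since the sequence $P$ is arbitrary, Statement 1 eventually holds for all nonzero $P$ within given degree bounds at once.

*Proof.* Normalize $P$. It suffices to prove each claim along a subsequence of an arbitrary subsequence, so we may apply Lemma 4.2.

**1.** The first claim holds because $u$ is finite on $\Omega$. For the second, use induction on $r$. Put $K=\max k_\alpha$ and assume that all $k_\alpha/K$ converge. Substitute $E_{k_\alpha}(v)$ for those $Y_\alpha$ whose limit is zero. The result is admissible in the remaining variables, and it is nonzero by the inductive hypothesis. Now apply the first claim.

**2.** Let $D=\deg_vP$. Then $\xi^DP[E^*]$ is holomorphic in $\mathbb D$. The functions $K^{-1}\log|\xi^DP[E^*]|$ are locally uniformly bounded above there, by the maximum principle. So a subsequence converges to $u$ in $L^1_{\rm loc}(\mathbb D)$. Hence the zero counting measures, divided by $K$, converge weakly to $(2\pi)^{-1}\nabla^2u$. It remains to show that this measure gives no mass to the compact segment.

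The difference of two distinct $u_\mu$ is a nonzero harmonic function in $\mathbb D$ that is even in $\operatorname{Re}\xi$. Its normal derivative on the imaginary axis is zero, so the function itself cannot vanish on an interval of that axis. It therefore has finitely many zeros on the segment. Thus $u$ is harmonic near all but finitely many points of the segment. Since $u$ is continuous, $\nabla^2u$ has no atoms.

**3.** On $|v-\frac12|=\frac12$ we have $|P[E]|\le e^{cK}$ for some $c$. Suppose that the order at $\frac12$ is at least $\theta K$, with $\theta>0$. Since $v-\frac12=1/(e^\xi-1)$, Schwarz's lemma gives

$$u(\xi)\le c+\theta\log\frac2{|e^\xi-1|}$$

for large $\operatorname{Re}\xi$. This bound decreases linearly along the real axis, whereas each $u_\mu$ decreases at most logarithmically. This is a contradiction. ∎

### 4.2. Control of cancellation

For series of order at least two, define the linear map

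$$\mathcal S\Big(\sum_j a_jt^j\Big)=\sum_ja_jh^jE_j(v),$$

applied entrywise to vectors. The next lemma says that, after a perturbation of high order, every deep cancellation becomes an exact identity. Its proof adapts the use of ultraproducts in approximation theorems for power series [11], [12].

**Lemma 4.4.** *Fix $L$ and $d$, and take any sequence $\varphi\in(t^2\mathbb R[[t]])^L$. Along a subsequence there are $\tilde\varphi\in(t^2\mathbb R[[t]])^L$ and a constant $w$ such that:*

1. *the order of $\varphi-\tilde\varphi$ tends to infinity (or $\varphi=\tilde\varphi$);*
2. *for every real polynomial $\Theta$ of degree at most $d$, the series $\Theta(\mathcal S\tilde\varphi)$ is zero or has order at most $w$ in $h$.*

*Proof.* Fix a nonprincipal ultrafilter on the index set; "almost all" refers to it. Let $\mathbb K$ be the field of real sequences modulo equality for almost all indices. The coefficients of $\varphi$ define a vector $\bar\varphi$ with entries $\bar\varphi_\alpha=\sum_ja_{\alpha,j}t^j\in\mathbb K[[t]]$. Put

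$$\gamma=\mathcal S\bar\varphi,\qquad\mathfrak p=\{\Psi\in\mathbb K[X_1,\dots,X_L]:\Psi(\gamma)=0\}.$$

An invertible matrix over $\mathbb K$ is represented by invertible real matrices, and the lemma is invariant under these. So we may change coordinates linearly over $\mathbb K$.

**Choice of coordinates.** The directions $b\in\mathbb K^L$ with $\partial_b\mathfrak p\subseteq\mathfrak p$ form a subspace. Let it be spanned by the last $L-L'$ coordinate vectors. By Taylor's formula, $\mathfrak p$ has a finite vector of generators $\Psi$ that involves only $X_1,\dots,X_{L'}$.

The columns $(\partial\Psi/\partial X_\alpha)(\gamma)$, $\alpha\le L'$, are linearly independent over $\mathbb K$. Indeed, a relation among them would give a further direction $b$ with $\partial_b\mathfrak p\subseteq\mathfrak p$. After another change of the first $L'$ coordinates, we may assume that their leading terms $h^{o_\alpha}\lambda_\alpha(v)$ are linearly independent. Put $o=\max o_\alpha$.

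**Claim.** *All $a_{\alpha,j}$ with $\alpha\le L'$ lie in one finitely generated $\mathbb R$-subalgebra $\mathcal A$ of $\mathbb K$.*

For $k>2o$, let $\bar\varphi^{[k]}_\alpha$ consist of the terms of $\bar\varphi_\alpha$ of degree less than $k-o_\alpha$. Expand $\Psi(\mathcal S\bar\varphi^{[k]})$ about $\gamma$. The nonlinear terms have order at least $2(k-o)>k$. So the coefficient of $h^k$ is

$$-\sum_{\alpha\le L'}a_{\alpha,k-o_\alpha}\,\lambda_\alpha(v)\,E_{k-o_\alpha}(v).\tag{7}$$

By Statement 1 of Lemma 4.3, there is $k_0>2o$ such that, for $k\ge k_0$, the polynomials $v^iE_{k-j}$ with $i\le\max\deg\lambda_\alpha$ and $0\le j\le o$ are linearly independent over $\mathbb R$. Hence, for each $j$, the coefficients of $\sum_{o_\alpha=j}a_{\alpha,k-j}\lambda_\alpha$ are *real* linear combinations of the coefficients of (7).

The $\lambda_\alpha$ with $o_\alpha=j$ are independent. So a left inverse of their coefficient matrix recovers the $a_{\alpha,k-j}$, and this left inverse does not depend on $k$. Let $\mathcal A$ be generated by the entries of these left inverses, the coefficients of $\Psi$, and the $a_{\alpha,j}$ with $j<k_0$. The claim follows by induction on $k$.

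**Construction of $\tilde\varphi$.** By Hilbert's basis theorem, $\mathcal A$ is defined by finitely many relations. Representatives of its generators satisfy these relations for almost all indices. For such indices we obtain $\mathbb R$-algebra homomorphisms $\sigma:\mathcal A\to\mathbb R$, and the sequence $\sigma(a)$ represents $a$ for each $a\in\mathcal A$. Define

$$\tilde\varphi_\alpha=\sum_j\sigma(a_{\alpha,j})t^j\quad(\alpha\le L'),\qquad\tilde\varphi_\alpha=\varphi_\alpha\quad(\alpha>L').$$

Then $\tilde\varphi$ agrees with $\varphi$ to any fixed order for almost all indices. Applying $\sigma$ to $\Psi(\gamma)=0$ gives $(\sigma\Psi)(\mathcal S\tilde\varphi)=0$ to *all* orders. Thus, for each element of $\mathfrak p$, its representatives vanish at $\mathcal S\tilde\varphi$ for almost all indices.

Take a basis of the polynomials of degree at most $d$ in $\mathfrak p$. Extend it by $\Theta_1,\dots,\Theta_s$ to a basis of all polynomials of degree at most $d$. The series $\Theta_i(\gamma)$ are linearly independent, and hence independent modulo $h^{w+1}$ for some $w$.

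Being a basis, and being independent modulo $h^{w+1}$, are each expressed by a nonzero minor. So both properties hold for the representatives, for almost all indices. This gives Statement 2. Choosing among these indices a subsequence with increasing order of agreement gives Statement 1. ∎

### 4.3. Counting the zeros

We need two classical estimates; compare [13] for the first and [14] for the second.

**Lemma 4.5.**

1. *Let $\psi_1,\dots,\psi_M$ be linearly independent real analytic functions on $[0,\pi]$. Let $W_k$ be the Wronskian of the first $k$, and let $Z$ count zeros in $(0,\pi]$. Every nonzero real linear combination $\psi$ satisfies $Z(\psi)\le M+3\sum_kZ(W_k)$.*
2. *A polynomial with $k$ terms and $d$ nonzero roots has at least $d/2-k$ roots in each of the open right and left half-planes.*

*Proof.* **1.** We may assume that $\psi_M$ occurs in $\psi$. Let $U_k$ be the Wronskian of $\psi_1,\dots,\psi_k,\psi$, and put $W_0=1$. Then $W_kU_{k-1}'-W_k'U_{k-1}=W_{k-1}U_k$. Apply Rolle's theorem to $U_{k-1}/W_k$ between consecutive zeros of $U_{k-1}$. At most $2Z(W_k)$ of these closed intervals contain a zero of $W_k$. Thus, for $1\le k<M$,

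$$Z(U_{k-1})\le1+2Z(W_k)+Z(W_{k-1})+Z(U_k).$$

Sum over $k$, noting that $U_0=\psi$ and that $U_{M-1}$ is a nonzero multiple of $W_M$.

**2.** Divide out the roots at $0$, and normalize the constant term to $1$. On a ray from $0$, the real part is a nonzero polynomial in the radius with at most $k$ terms. By Descartes' rule it has fewer than $k$ positive zeros. So the argument changes by at most $k\pi$ along a ray that contains no root. By the argument principle, a sector of angle $\vartheta$ between two such rays contains at least $d\vartheta/2\pi-k$ roots. Let the sector exhaust the half-plane. ∎

*Proof of Theorem 4.1.* If the theorem fails for some $m$ and $\varepsilon$, there is a sequence of plants that violate the bound with constants tending to infinity. Along it, $K:=N+2m\to\infty$. We show that, along a subsequence:

- **(a)** the edge polynomials have $o(K)$ terms in total;
- **(b)** $\Delta$ has $o(K)$ roots on the imaginary axis;
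- **(c)** $\Delta$ vanishes to order $o(K)$ at $\frac12$.

By (a) and Statement 2 of Lemma 4.5, each of the two regions contains at least $(N-\deg\Delta)/2-o(K)$ intermediate zeros for small $h$. By (b), (c) and the parity of $\Delta$, each contains at least $(\deg\Delta)/2-o(K)$ zeros of the second group. The total $N/2-o(K)$ contradicts the choice of the sequence.

**Step 1: new variables.** Regard $\varphi=t^2g$ as a vector with $m^2$ entries, and put

$$\Phi=\det\mathcal S\varphi=(h^2E_2)^mR(h^2,hv).$$

Substitute $h=\xi\tau$ and $v=v(\xi)$. In any real polynomial expression in series of the form $\mathcal S(\cdot)$, the coefficient of $h^j$ has degree at most $j$ in $v$ and has the parity of $j$. Such an expression therefore becomes a series in $\tau$ whose coefficients are even, holomorphic in $\mathbb D$, and have real Taylor coefficients. In particular,

$$\Phi=\tau^{2m}(\xi^2E_2)^m\,R\big(\xi^2\tau^2,\tau\beta(\xi)\big).$$

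Call a monomial of $\Phi$ in $(\xi,\tau)$ a *corner* if no other monomial of $\Phi$ divides it. For $0<a/b<\frac12$, give $\tau$ and $\xi$ the positive weights $a/b$ and $\frac12-a/b$. Both $\xi^2E_2$ and $\beta(\xi)$ equal $1+O(\xi^2)$. So the part of $\Phi$ of least weight is $\tau^{2m}R_{a/b}(\xi^2\tau^2,\tau)$, and all its monomials are corners. A monomial lies on at most two edges. Hence (a) follows if $\Phi$ has $o(K)$ corners.

The leading coefficient of $\Phi$ in $\tau$ is $\xi^{\kappa+2m}E_2^m\Delta$. Also, $\Phi$ contains the monomial $\tau^K$. So changing $\varphi$ by terms of order greater than $K$ affects neither the corners nor the leading coefficient.

**Step 2: separation of scales.** Apply Lemma 4.4 with $d=m$. An echelon basis for the span of the entries of $\varphi-\tilde\varphi$ gives

$$\varphi=\tilde\varphi+\sum_\alpha b_\alpha\delta_\alpha(t),\qquad\delta_\alpha=t^{k_\alpha}(1+O(t)).$$

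There are at most $m^2$ terms, the $b_\alpha$ are real vectors, and the $k_\alpha$ are distinct and tend to infinity. Drop the terms with $k_\alpha>K$. Pass to a subsequence on which the number of terms is constant and each $k_\alpha/K$ has a limit $\theta_\alpha$. Let $\hat\varphi$ be the sum of $\tilde\varphi$ and the terms with $\theta_\alpha=0$. Put

$$\mathcal V=\{\Theta(\mathcal S\hat\varphi):\Theta\text{ real},\ \deg\Theta\le m\}.$$

All nonzero elements of $\mathcal V$ have order $o(K)$, uniformly. To see this, expand

$$\Theta(\mathcal S\hat\varphi)=\sum_J\Theta_J(\mathcal S\tilde\varphi)(\mathcal S\delta)^J$$

over the $\alpha$ with $\theta_\alpha=0$. Each nonzero summand has order at most $w+\sum J_\alpha k_\alpha=o(K)$. Its leading coefficient is $\prod E_{k_\alpha}^{J_\alpha}$ times a nonzero polynomial in $v$ of degree at most $w$. By Statement 1 of Lemma 4.3, these coefficients cannot cancel.

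From now on, $\alpha$ runs over the indices with $\theta_\alpha>0$. Expanding the determinant gives

$$\Phi=\sum_{|J|\le m}V_J\,(\mathcal S\delta)^J,\qquad V_J\in\mathcal V.\tag{8}$$

By Statement 1 of Lemma 4.3, the leading coefficients in $h$ again cannot cancel. So $E_2^m\Delta=P[E]$ for an admissible $P$ that does not involve $\xi$. Statement 3 of that lemma proves (c).

**Step 3: a short expansion of $\Phi$.** Choose a basis $T_i$ of $\mathcal V$ whose leading terms $h^{d_i}a_i(v)$ are linearly independent. Its size is bounded, and $\deg a_i\le d_i=o(K)$. Since $h^jE_j=\tau^j+(\xi\tau)^jE_j^*$, we have

$$\mathcal S\delta_\alpha=\delta_\alpha(\tau)+(\xi\tau)^{k_\alpha}\big(E^*_{k_\alpha}+O(\tau)\big),$$

where the coefficients of the $O(\tau)$ term are holomorphic in $\mathbb D$. Write $J\cdot k=\sum J_\alpha k_\alpha$. Substitution in (8) yields

$$\Phi=\sum_{i,J}y_{i,J}(\tau)\,\xi^{J\cdot k}B_{i,J}(\xi,\tau).\tag{9}$$

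Here $y_{i,J}\in\mathbb R[[\tau]]$, each $B_{i,J}$ is a series in $\tau$ with coefficients holomorphic in $\mathbb D$, and

$$\psi_{i,J}:=\xi^{J\cdot k}B_{i,J}(\xi,0)=\xi^{d_i+J\cdot k}\,a_i(v)\prod_\alpha(E^*_{k_\alpha})^{J_\alpha}.$$

The $\psi_{i,J}$ are eventually linearly independent. Indeed, suppose $\sum c_{i,J}\psi_{i,J}=0$, and write $E_k^*=E_k(v)-\xi^{-k}$. The functions $\xi$ and $v(\xi)$ are algebraically independent, so the relation holds with $\xi$ and $v$ as independent variables. Fix $\xi\ne0$. By Statement 1 of Lemma 4.3, the relation persists when the $E_{k_\alpha}$ are replaced by indeterminates. Hence $\sum_ic_{i,J}\xi^{d_i}a_i(v)=0$ for every $J$ and every $\xi\neq0$. By the choice of the $T_i$, all $c_{i,J}$ vanish.

Now take an integer $s$ and any $M$ of the functions $\xi^{-s}\psi_{i,J}$. By the differentiation rules of Section 2.3, their Wronskian has the form

$$\xi^{\,\sum(d_i+J\cdot k-s)-\binom M2}\,P[E^*].\tag{10}$$

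Here $P$ is admissible for the distinct indices among the $k_\alpha+j$, $0\le j<M$. It is nonzero by the independence just proved.

**Step 4: proof of (b).** By (9) and independence, $\xi^{\kappa+2m}E_2^m\Delta$ is a real linear combination of the $\psi_{i,J}$. These functions are even with real Taylor coefficients, so they are real on the imaginary axis. By (10) and Statement 2 of Lemma 4.3, their Wronskians have $o(K)$ zeros on $(0,\pi\mathrm i]$. By Statement 1 of Lemma 4.5, so does $\Delta(v(\xi))$. The function $v(\xi)$ maps this segment onto a closed half of the imaginary axis. Since $\Delta$ is even or odd, (b) follows.

**Step 5: proof of (a).** Group the terms of (9) by the value of $\sum J_\alpha\theta_\alpha$. Number the nonzero groups $c=1,2,\dots$ in increasing order of this value. Let $s_c$ be the least $J\cdot k$ in group $c$. The sum of that group is

$$\xi^{s_c}\tau^{o_c}H_c(\xi,\tau),$$

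where $H_c$ is a power series and $H_c(\xi,0)$ is a nonzero combination of the holomorphic functions $\xi^{-s_c}\psi_{i,J}$ of the group.

Let $w_c$ be the order of $H_c(\xi,0)$ at $0$. A nonzero combination of $M$ independent holomorphic functions vanishes to order at most $M-1$ plus the order of their Wronskian. With $s=s_c$, the exponent in (10) is $o(K)$. So Statement 2 of Lemma 4.3 gives $w_c=o(K)$. In particular, eventually $s_c+w_c<s_{c+1}$.

Suppose that $\xi^a\tau^b$ occurs in $\Phi$ and that $a$ lies in none of the intervals $[s_c,s_c+w_c]$. Among the groups with $s_c\le a$, let $c$ be the first with the least $o_c$. Then $b\ge o_c$ and $a>s_c+w_c$.

The monomial $\xi^{s_c+w_c}\tau^{o_c}$ occurs in group $c$. It occurs in no earlier group, since those have higher order in $\tau$. It occurs in no later group, since those have higher order in $\xi$. So it occurs in $\Phi$, and $\xi^a\tau^b$ is not a corner.

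Distinct corners have distinct exponents of $\xi$. Hence there are at most $\sum_c(w_c+1)=o(K)$ corners. This proves (a), and with it the theorem. ∎

## 5. Orders at infinity that allow a minimum phase sampled model

When $CB=0$, there is an exact threshold for $n_f$. It comes from a part of the Euler–Frobenius description that remains valid without any decoupling assumption.

**Theorem 5.1.** *For every plant, the following statements hold.*

1. *If there are no intermediate zeros, the roots of $\Delta$ and the roots of $\prod_ip_{q_i-1}$ have the same power sums of degrees $1,\dots,q_1$.*
2. *If $CB=0$ and $n_f>2m$, then for all small $h$ some sampling zero lies outside the unit circle, possibly at infinity.*

*Proof.* **1.** We have $\kappa=N$, and $M_j=0$ for $j<q_1-1$. For $j\ge q_1-1$, equation (4) gives $p_j=E_2^{-1}\xi^{-j-2}(1+O(\xi^{q_1+1}))$ as $\xi\to0$. So $\prod_ip_{q_i-1}$, and every product with a nonzero coefficient in the sum (6) for $\Delta_N$, equals

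$$E_2^{-m}\xi^{-N-2m}\big(1+O(\xi^{q_1+1})\big).$$

The coefficients in that sum add up to the leading coefficient $c\ne0$ of $\det g$. Since $v\sim1/\xi$,

$$\Delta\Big/\prod_ip_{q_i-1}=c\big(1+O(v^{-q_1-1})\big)\qquad(v\to\infty).$$

Take logarithms and compare powers of $1/v$.

**2.** If there are intermediate zeros, apply Theorem 3.1. Otherwise, since $q_1\ge2$, Statement 1 and (3) show that the roots of $\Delta$ satisfy

$$\sum v_j^2=\sum_i\frac{q_i-2}6=\frac{n_f-2m}6>0.$$

So they are not all imaginary. By parity, one of them has positive real part. ∎

With enough channels of order one, by contrast, every polynomial $R$ can occur.

**Theorem 5.2.** *Let $R(\eta,t)$ be a real polynomial such that $R(0,t)$ is nonzero and has order $N$. Then $R$ is the function (5) of a plant with orders $(1,\dots,1,N+1)$, where the number of inputs depends on $R$. In particular, every nonzero even or odd real polynomial is a limiting polynomial, and every rational $\lambda\in(0,1)$ occurs in Theorem 3.1.*

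*Proof.* The polynomials $v^{k+2l-2j}p_{2j}$, $0\le j\le l$, lie in the span of $v^k,v^{k+2},\dots,v^{k+2l}$. By (3) they have distinct orders at $0$, so they form a basis of that span. Hence $h^{2l}(hv)^k$ is a linear combination of the expressions $(hv)^{k+2l-2j}(t^{2j})^\sharp$.

If $d$ is the total degree of $R(h^2,t)$ in $(h,t)$, it follows that

$$R(h^2,hv)=\sum_{i=0}^d(hv)^ir_i^\sharp,\qquad r_i\in\mathbb R[t].$$

Here the part of total degree $e$ contributes a multiple of $t^{e-i}$ to $r_i$. Take $G(s)=s^{-1}g(1/s)$, with

$$g(t)=\begin{bmatrix}t&-1&&\\&\ddots&\ddots&\\&&t&-1\\ r_0&\cdots&r_{d-1}&r_d\end{bmatrix}.\tag{11}$$

Then $\det g^\sharp=R(h^2,hv)$. The matrix $g$ has a $d\times d$ minor equal to $\pm1$, so the orders are as stated.

For the last two claims, take $R(h^2,hv)=h^{\deg\Delta}\Delta(v)$, and take $R=t^b-\eta^a$ with $\lambda=1-2a/b$. ∎

**Theorem 5.3.** *Let $Q$ be a finite nonempty set of positive integers. The following are equivalent.*

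1. *There is a plant, with some number of inputs, such that $\{q_1,\dots,q_m\}=Q$ and the sampled model is minimum phase for all small $h$.*
2. *Either $1\in Q$ or $Q=\{2\}$.*

*In that case the plant can be chosen with all its poles and zeros in the open left half-plane.*

*Proof.* **1⇒2.** If $1\notin Q$ and $Q\ne\{2\}$, then $CB=0$ and $n_f>2m$. Apply Theorem 5.1.

**2⇒1.** For $Q=\{1\}$, take $(s+1)^{-1}$. For $Q=\{2\}$, take $(s+1)^{-2}$, whose sampling zero is $v=-h/6+O(h^2)$. By taking direct sums, it remains to treat $Q=\{1,N+1\}$ with $N\ge1$.

Choose a real monic polynomial $P$ of degree $N$ with simple imaginary roots $v_1,\dots,v_N$. Apply the construction (11) to

$$R(h^2,hv)=h^N\big(P(v)+hP'(v)\big).$$

Then $R(0,t)=t^N$, and a minimal realization has all its poles and zeros at $0$. Replace $G(s)$ by $G(s+\gamma)$, with $\gamma>0$. This moves all poles and zeros to $-\gamma$ and preserves the orders at infinity.

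Each monomial $t^j$ in $g$ becomes $t^j(1+\gamma t)^{-j-1}$. Before the shift, every product of monomials in the expansion of the determinant (11) has degree $N$ or $N+1$. Therefore the new function (5) is

$$h^N\big(P+h(P'+\gamma P_1)+O(h^2)\big),$$

with $P_1$ independent of $\gamma$. The $N$ sampling zeros are

$$v=v_j-h\big(1+\gamma P_1(v_j)/P'(v_j)\big)+O(h^2).$$

For a small fixed $\gamma$ and all small $h$, they have negative real part. The other zeros are $z=1-\gamma h+o(h)$, which also lie in the open unit disc. ∎

**Remark 5.4.** The condition $q_m-q_1\le1$ of [4] is also necessary for the orders alone to determine the limits. For $b\ge a+2$ and real $c$, the block

$$g=\begin{bmatrix}t^a&t^{a+1}\\ ct^{b-1}&(1+c)t^b\end{bmatrix}$$

has orders $(a+1,b+1)$. Its limiting polynomial $(1+c)p_ap_b-cp_{a+1}p_{b-1}$ is monic, and by (3) its value at $\frac12$ depends on $c$. Any other orders can be added as diagonal entries.

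For $(a,b,c)=(1,3,3)$, we get exactly $R(h^2,hv)=h^4(v^2-\frac14)(v^2+\frac1{12})$. The sampling zeros are then $0$, $\infty$ and a pair on the unit circle. So the words "possibly at infinity" cannot be removed from Theorem 5.1.

## 6. Conclusion

For square, strictly proper, invertible plants under a zero-order hold, the orders at infinity do not in general determine where the sampling zeros go. The dimension of the strongly reachable subspace nevertheless determines, to first order, how many of them are unstable: for a fixed number of inputs, the proportion tends to one half. Minimum phase fast sampling with an order greater than two is possible only in the presence of an order equal to one.

Our proof does not give a value for $c(m,\varepsilon)$. It remains open whether the error in Theorem 4.1 can be bounded in terms of $m$ alone. Plants with direct feedthrough, for which the symmetry $z\mapsto1/z$ of the limits is lost, are not covered here.
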